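# An Exact Algorithm for Convex Mixed Integer Programs with Exponentials and Logarithms, Assuming Schanuel's Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract** We study mixed integer nonlinear programs that are written with arithmetic operations, exponentials and logarithms, and whose continuous relaxation has a convex feasible region. The variables need not be bounded and no constraint qualification is required. Assuming Schanuel's conjecture for real numbers, we give an algorithm that decides feasibility and, when the objective is convex, computes the optimal value exactly. The main step, under the same conjecture, is an algorithm that computes all rational linear relations among real numbers definable with the exponential function. We prove termination but no bound on the running time.

## 1 Introduction

Recognizing that an optimization problem has no solution can be much harder than finding a solution when there is one. We consider this question for Mixed Integer NonLinear Programs

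$$(MINLP)\quad \begin{cases}\min f(x,y)\\ \text{s.t. } g(x,y)\le 0\\ x\in\mathbb Z^{n_1},\ y\in\mathbb R^{n_2}\end{cases}$$

in which the region $S=\{(x,y)\in\mathbb R^{n_1}\times\mathbb R^{n_2}: g(x,y)\le 0\}$ is convex, although the functions $g_j$ may not be. Bonami, Cornuéjols, Lodi and Margot [7] showed that their enhanced Feasibility Pump decides feasibility in this setting, provided that $x$ is bounded and the nonlinear subproblems are solved exactly. We ask whether an exact algorithm exists when one is given only the formulas for $f$ and $g$.

Without convexity there is none, even for quadratic constraints [9]. For convex regions described by polynomials, Khachiyan and Porkolab [11] gave one by extending the method of Lenstra [13]. Many convex models used in practice, however, contain exponentials and logarithms [14], and the algorithms for general convex functions surveyed in [4] start from a bounding box. Macintyre and Wilkie [15] proved that the first-order theory of the real exponential field is decidable if Schanuel's conjecture holds. This conditionally settles the case where $x$ is bounded. To our knowledge no algorithm, conditional or not, was known for unbounded $x$. The next example shows the obstacle.

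**Example 1** The constraints
$$2^y+3^y=7,\qquad x_1=yx_2,\qquad x_2\ge 1$$
define a half-line. It contains a point with $x\in\mathbb Z^2$ exactly when the root $y$ of the first equation is rational. The procedure of [15], or the zero test of Richardson [17], can reject the rational candidates one at a time, but neither says when to stop. Nor does Schanuel's conjecture exclude rational roots of such equations, as one sees on replacing 7 by 13.

If the first equation is replaced by $y=e^e$, feasibility is equivalent to the rationality of $e^e$, which is an open problem. An unconditional algorithm would have to answer all questions of this kind. □

We show that Schanuel's conjecture for real numbers, the hypothesis already used in the continuous case, suffices for the whole problem. Under this conjecture, feasibility of MINLP is decidable whenever $S$ is convex and the data are definable in the real exponential field. If $f$ is also convex, one can compute the optimal value and decide whether it is attained (Theorem 2).

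The proof rests on a result of independent interest. Under the same conjecture, one can compute all rational linear relations among definable real numbers, and decide whether such a number is rational, algebraic or transcendental (Theorem 1).

A relation that exists can be found by enumeration, so the task is to certify that there is none. Kirby and Zilber [12] deduced from Schanuel's conjecture a uniform bound on a relation among $a_1,\dots,a_n$ when $(a,e^a)$ lies on a given variety over $\mathbb Q$ of dimension less than $n$. Our varieties have dimension $n$, and we need arithmetic tools from the theory of unlikely intersections. The use of Ax's theorem to obtain finitely many exceptional subspaces goes back to [19, 6]. Lemma 3 is a form of Habegger's bounded height theorem [8], for which we give a direct proof that produces a checkable certificate. Lemma 4 follows the comparison of degrees and heights of Bombieri, Masser and Zannier [5]. What allows us to apply these tools is that the derivatives of the defining equations reveal a subspace of the real span of the unknown relations.

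Section 2 collects the results that we quote and describes the local geometry of the defining equations. Section 3 bounds heights and numbers of relations. Section 4 treats relations among logarithms of algebraic numbers, and Section 5 reduces the general case to that one. Section 6 gives the algorithm for MINLP and shows that none exists if the sine function is also allowed.

## 2 Definable Numbers and Regular Points

A set, function or number is *definable* if it is described by a first-order formula in $0,1,+,\cdot,<,\exp$, with quantifiers ranging over $\mathbb R$. This covers every expression built from rational constants, the four operations, $\exp$, $\log$ and real powers. Definable objects are input and output as formulas. Except in Example 2, we assume Schanuel's conjecture for real numbers:

**(SC)** If $a_1,\dots,a_k\in\mathbb R$ are linearly independent over $\mathbb Q$, then $\operatorname{trdeg}\mathbb Q(a_1,\dots,a_k,e^{a_1},\dots,e^{a_k})\ge k$.

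Exponentials and logarithms of vectors are taken componentwise, and $Y^m=\prod_jY_j^{m_j}$. A point $a\in\mathbb R^n$ is *regular* if there is a system $P=(P_1,\dots,P_n)$ of integer polynomials in $2n$ variables $(X,Y)$ such that $t\mapsto P(t,e^t)$ vanishes at $a$ and has a nonsingular Jacobian there. A regular point is always given together with such a system.

We quote four results. Here $h$ denotes the absolute logarithmic Weil height.

**(K1)** (Macintyre and Wilkie [15]) Under (SC), the truth of a sentence in the above language is decidable.

**(K2)** (Wilkie [18], model completeness together with Theorem 5.1) Every nonempty definable subset of $\mathbb R^r$ contains the vector of the first $r$ coordinates of some regular point.

**(K3)** (Ax [3]) Let $\varphi_1,\dots,\varphi_r$ be holomorphic germs on $(\mathbb C^k,0)$ that are linearly independent over $\mathbb Q$ modulo constants. If their Jacobian has generic rank $r'$, then $\operatorname{trdeg}_{\mathbb C}\mathbb C(\varphi,e^\varphi)\ge r+r'$.

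**(K4)** (Amoroso and Viada [2], an explicit form of [1]) If $w_1,\dots,w_k$ are multiplicatively independent elements of a number field of degree $D$, then
$$h(w_1)\cdots h(w_k)\ge D^{-1}\bigl(1050\,k^5\log (3D)\bigr)^{-k^2(k+1)^2}.$$

**Relations.** For $a\in\mathbb R^n$, let $M(a)=\{m\in\mathbb Z^n: m\cdot a=0\}$. Let $M_{\mathbb R}(a)$ be its real span and $L(a)=M_{\mathbb R}(a)^\perp$. Then $\dim L(a)$ is the dimension of the $\mathbb Q$-span of $a_1,\dots,a_n$. We call $a$ *independent* if $M(a)=0$, and we call a vector *algebraic* if all its coordinates are. The dot product is bilinear, also on $\mathbb C^n$. Real subspaces are complexified when the context requires it.

A subspace $B\subseteq\mathbb R^n$ of dimension $b$ is *rational* if integer vectors span it. We use the same letter for a $b\times n$ matrix whose rows form a basis of $B\cap\mathbb Z^n$, and write $Y^B$ for the corresponding vector of monomials. This basis identifies $B$ with $\mathbb R^b$, and $M_{\mathbb R}(a)\cap B$ with $M_{\mathbb R}(Ba)$. When $a$ is fixed, we put
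$$d(B)=\operatorname{trdeg}\mathbb Q(e^{Ba}).$$

**Loci.** The *locus* of $q\in\mathbb C^k$ is the smallest algebraic set defined over $\overline{\mathbb Q}$ that contains $q$. We use two standard facts.

**(G1)** The locus of $q$ is irreducible of dimension $d=\operatorname{trdeg}\mathbb Q(q)$. Near $q$ it is a manifold, defined by $k-d$ integer polynomials with independent gradients. If $\rho$ is a rational map over $\mathbb Q$ defined at $q$, its restriction to the locus has constant rank $\operatorname{trdeg}\mathbb Q(\rho(q))$ near $q$.

**(G2)** If countably many Zariski closed sets cover a complex algebraic set, then finitely many of them cover it.

**Tests.** A *test* is a procedure that may run forever. Our tests enumerate finite data until certain conditions hold. Each condition is either decidable, usually by (K1), or says that another test stops. All searches are interleaved, so a search succeeds whenever suitable data exist.

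**The local picture.** Let $a$ be regular and $p=(a,e^a)$. By the implicit function theorem, there is a unique holomorphic germ $\eta:(\mathbb C^n,0)\to(\mathbb C^n,a)$ such that
$$\pi(u)=\bigl(u+\eta(u),\,e^{\eta(u)}\bigr)$$
satisfies $P(\pi(u))=0$. The map $\pi$ parametrizes the set $P=0$ near $p$, with inverse $(X,Y)\mapsto X-\log Y$.

All statements about $\eta$ and $\pi$ refer to sufficiently small $u$. For real $u$, the germ $\eta$ is real and definable. A linear subspace $\Lambda$ is *invariant* if $\eta(\Lambda)\subseteq\Lambda$. In particular, an invariant subspace contains $a$.

**Lemma 1** *Let $a$ be regular, $L=L(a)$, and let $V$ be the locus of $p$. Then $V$ coincides with $\pi(L_{\mathbb C})$ near $p$, and $L$ is invariant. For $m\in\mathbb Z^n$, the number $e^{m\cdot a}$ is algebraic if and only if $m\cdot\eta$ is constant on $L$.*

Proof: The equations $P=0$, and $m\cdot X=0$, $Y^m=1$ for $m\in M(a)$, hold at $p$ and hence on $V$. So every point of $V$ near $p$ has the form $\pi(u)$, with $X$ and $\log Y=\eta(u)$ in $L_{\mathbb C}$, and therefore with $u\in L_{\mathbb C}$. By (SC), $\dim V\ge\dim L$. The germ of $V$ thus fills the manifold $\pi(L_{\mathbb C})$, and invariance follows.

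Finally, $e^{m\cdot a}$ is algebraic exactly when $Y^m$ is constant on $V$. As $V$ is irreducible, this can be read off its germ at $p$. □

## 3 Bounding Heights and Numbers of Relations

In this section $a\in\mathbb R^n$ need not be regular. We write $z=e^a$ and let $Z$ be the locus of $z$. A subspace $N\subseteq\mathbb C^n$ *isolates* $a$ if $z$ is an isolated point of
$$\{Y\in Z:\ \log Y-a\in N^\perp\}.\tag{1}$$

**Lemma 2** *If $\dim N\ge\dim Z$ and $N$ does not isolate $a$, then there is a rational subspace $B\ne\mathbb R^n$ with $\dim(N\cap B)>d(B)$.*

Proof: The analytic set (1) contains a nonconstant holomorphic curve $Y(t)=e^{\lambda(t)}$ with $\lambda(0)=a$. Let $B$ be spanned by the integer vectors $m$ for which $m\cdot\lambda$ is constant. Then $b=\dim B<n$, and (K3) gives
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(\lambda,Y)\ge n-b+1.$$
The vector $\lambda-a$ is orthogonal to $N+B$, so
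$$\operatorname{trdeg}_{\mathbb C}\mathbb C(\lambda)\le n-\dim N-b+\dim(N\cap B).$$
The curve lies in the fiber through $z$ of the map $Y\mapsto Y^B$ on $Z$. By (G1),
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(Y)\le\dim Z-d(B).$$
Together these give $\dim(N\cap B)\ge d(B)+1+\dim N-\dim Z$. □

When $z$ is algebraic, let $v$ range over the places of $\mathbb Q(z)$, with $|\cdot|_v$ extending the usual absolute values of $\mathbb Q$. Let $\omega_v$ be the local degree divided by the global degree. The archimedean weights sum to 1, and for $\alpha\ne0$,
$$\sum_v\omega_v\log|\alpha|_v=0,\qquad h(\alpha)=\tfrac12\sum_v\omega_v\bigl|\log|\alpha|_v\bigr|.$$
Put $\ell_v=(\log|z_1|_v,\dots,\log|z_n|_v)$. Since $z^m=1$ for $m\in M(a)$, every $\ell_v$ is orthogonal to $M_{\mathbb R}(a)$.

**Lemma 3 (height test)** *There is a test, with input a definable point $a$ and a definable subspace $N\subseteq\mathbb R^n$, with the following properties.*

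*(i) If it stops, it returns an integer $H\ge1$ such that, if $z$ is algebraic and $N\subseteq M_{\mathbb R}(a)$, then $h(z_j)\le H$ for all $j$.*

*(ii) It stops whenever $N$ isolates $a$.*

Proof: The test searches for an integer $r\ge 0$ and integer Laurent polynomials $F$, $G_j^+$, $G_j^-$ such that
$$F(z)\ne0,\qquad F(z)\,z_j^{\pm(r+1)}=G_j^\pm(z)\quad (j=1,\dots,n),\tag{2}$$
and every exponent occurring in a $G_j^\pm$ is within $L_1$-distance $r$ of $N$. It returns an integer $H\ge\max(1,\log\Gamma)$, where $\Gamma$ is the largest $L_1$-norm of the coefficient vector of a $G_j^\pm$.

(i) As $\ell_v\perp N$, each such exponent $m$ satisfies $m\cdot\ell_v\le r\|\ell_v\|_\infty$. For each $v$, use (2) with an index and a sign for which $\pm\log|z_j|_v=\|\ell_v\|_\infty$. This gives
$$\log|F(z)|_v+(r+1)\|\ell_v\|_\infty\le r\|\ell_v\|_\infty+\gamma_v,$$
where $\gamma_v=\log\Gamma$ for archimedean $v$ and $\gamma_v=0$ otherwise. Summing with weights $\omega_v$ yields $\sum_v\omega_v\|\ell_v\|_\infty\le\log\Gamma$, which proves (i).

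(ii) Let $d=\dim Z$. Let $E(R,r)$ be the $\mathbb Q$-span of the numbers $z^m$ for which $\|m\|_1\le R+r$ and $m$ is within $L_1$-distance $r$ of $N$. We claim that there are constants $c,C>0$ such that, for all large $R$,
$$cR^d\le\dim E(R,r)\le CR^d\qquad(n\le r\le R).\tag{3}$$
The upper bound is the Hilbert function estimate for the ring $\mathbb Q[z_1^{\pm1},\dots,z_n^{\pm1}]$, which has dimension $d$. The lower bound is trivial for $d=0$, so let $d\ge1$.

The functions $\nu\cdot\log Y$, for $\nu$ in a basis of $N$, define a map on $Z$ whose fiber through $z$ has dimension 0 at $z$. By upper semicontinuity of fiber dimension, this map has rank $d$ at some nearby point. Hence there are $\nu_1,\dots,\nu_d\in N$ such that the functions $\nu_j\cdot\log Y$, shifted by constants, form local coordinates $w$ centered at that point. Write $\log Y=\lambda(w)$.

Fix a large number $\tau$. For $q\in\mathbb Z^d$, round $\tau\sum_jq_j\nu_j$ to an integer vector
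$$m(q)=\tau\sum_jq_j\nu_j+\delta(q),\qquad\|\delta(q)\|_1\le n.$$
At $w=i\theta$, with $\theta\in\mathbb R^d$ small, the monomial $Y^{m(q)}$ is a nonzero constant times
$$\phi_q(\theta)=e^{i\tau q\cdot\theta}\,e^{\delta(q)\cdot\lambda(i\theta)}.$$
The second factor is bounded away from zero and has bounded derivatives up to order $d+1$, uniformly in $q$ and $\tau$.

Let $\chi\ge0$ be a nonzero smooth function supported near 0, and consider the Gram matrix with entries $\int\chi\,\phi_q\overline{\phi_{q'}}\,d\theta$. Its diagonal entries are at least a positive constant. By integration by parts, the other entries are $O\bigl((\tau\|q-q'\|)^{-d-1}\bigr)$. For large $\tau$, every finite principal submatrix is therefore strictly diagonally dominant. So the monomials $Y^{m(q)}$ are linearly independent on $Z$, and the numbers $z^{m(q)}$ are linearly independent over $\mathbb Q$. At least $cR^d$ of them lie in $E(R,n)$. This proves (3).

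Now put $r_0=n$ and $r_{l+1}=2r_l+1$. Choose $I$ with $(1+\frac1{2n})^I>C/c$, then a large $R\ge r_I$, and write $E_l=E(R,r_l)$. By (3), some $l<I$ satisfies
$$\dim E_{l+1}<\Bigl(1+\frac1{2n}\Bigr)\dim E_l.$$
The $2n$ spaces $z_j^{\mp(r_l+1)}E_l$ lie in $E_{l+1}$, each with codimension less than $\dim E_{l+1}/(2n)$. They therefore have a common nonzero element $F(z)$. Clearing denominators gives (2) with $r=r_l$. □

Next we turn a bound on the height into a bound on the number of relations.

**Lemma 4 (rank test)** *There is a test, with input a definable point $a$ and integers $d\ge0$, $H\ge1$, with the following properties.*

*(i) If it stops, and $z$ is algebraic with $h(z_j)\le H$ for all $j$, then $\operatorname{rank}M(a)\le d$.*

*(ii) It stops whenever $a$ is independent and $d=\dim Z$.*

Proof: We use induction on $n$. If $d\ge n$, the test stops at once. Assume $d<n$.

Let $Q=(Q_1,\dots,Q_{n-d})$ be integer polynomials that vanish at $z$ and have independent gradients there. For a complex $d\times n$ matrix $A$, let $I_A$ be the ideal of $\mathbb C\{t_1,\dots,t_n\}$ generated by the components of $Q(e^{a+t})$ and $At$. With $\mathfrak m$ the maximal ideal, put
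$$\mu_J(A)=\dim\mathbb C\{t\}/(I_A+\mathfrak m^J),\qquad \mathcal E_J=\{A:\mu_J(A)\ge J\}.$$
Membership in $\mathcal E_J$ is an upper bound on the rank of a matrix whose entries are explicit polynomials in $A$ and $z$. So $\mathcal E_J$ is Zariski closed and its set of real points is definable.

We have $\mu_0=0$. By Nakayama's lemma, the sequence $\mu_J(A)$ increases strictly until it becomes constant. It becomes constant exactly when $0$ is an isolated zero of $I_A$. Thus the sets $\mathcal E_J$ decrease, and their intersection consists of the $A$ for which this zero is not isolated. By Noetherianity, the intersection equals $\mathcal E_J$ for some $J$.

The test searches for $Q$, $J$ and a finite list of pairs $(B,d_B)$, where $B$ is a nonzero proper rational subspace and $d_B\ge0$ is an integer, such that:

(a) every real $A\in\mathcal E_J$ of rank $d$ satisfies $\dim(\operatorname{row}A\cap B)>d_B$ for some listed pair;

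(b) for each listed pair, the rank test stops on $(Ba,d_B,H_B)$, where $H_B$ is $H$ times the largest $L_1$-norm of a row of $B$.

It then computes the number $R_0$ defined below, and stops if $M(a)$ contains no nonzero vector of norm at most $R_0$.

(i) Suppose that $z$ is algebraic with $h(z_j)\le H$, and that $s=\operatorname{rank}M(a)>d$. Let $\Delta\ge1$ be the determinant of the lattice $M(a)$, and let $D=[\mathbb Q(z):\mathbb Q]$. Norms are Euclidean, and $c_1,c_2,\dots\ge1$ are constants computable from $n$, $H$ and $Q$.

We first bound $D$ from above. By Minkowski's second theorem, there are linearly independent $m_1,\dots,m_s\in M(a)$, in order of nondecreasing norm, with $\prod_j\|m_j\|\le c_1\Delta$. Let $A$ have rows $m_1,\dots,m_d$. By (b) and induction, every listed pair satisfies
$$\dim(\operatorname{row}A\cap B)\le\operatorname{rank}M(Ba)\le d_B.$$
By (a), $A\notin\mathcal E_J$. So $z$ is an isolated solution of
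$$Q(Y)=0,\qquad Y^{m_1}=\dots=Y^{m_d}=1,$$
and so are its $D$ conjugates. Bézout's inequality and $d/s\le 1-1/n$ give
$$D\le c_2\prod_{j\le d}\|m_j\|\le c_3\,\Delta^{1-1/n}.\tag{4}$$

We now bound $\Delta$ in terms of $D$. Let $k=n-s$. If $k=0$, then $\Delta=1$. Otherwise the lattice $L(a)\cap\mathbb Z^n$ has determinant $\Delta$, because $M(a)$ is primitive. Take a reduced basis $l_1,\dots,l_k$ of it, so that
$$\Delta\le\prod_j\|l_j\|\le c_4\Delta.$$
Write $a=\sum_jt_jl_j$ and $w_j=e^{t_j}$. The basis extends to a basis of $\mathbb Z^n$, so each $t_j$ is an integer combination of the coordinates of $a$, and $w_j\in\mathbb Q(z)$. The $t_j$ span a $\mathbb Q$-space of dimension $k$, so the $w_j$ are multiplicatively independent.

For every place, $\ell_v=\sum_j(\log|w_j|_v)\,l_j$. The distance from $l_j$ to the span of the other basis vectors is at least $\|l_j\|/c_4$. Hence $\bigl|\log|w_j|_v\bigr|\le c_4\|\ell_v\|/\|l_j\|$. Summing over $v$ gives $h(w_j)\le c_4nH/\|l_j\|$, and so $\prod_jh(w_j)\le c_5/\Delta$. By (K4),
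$$\Delta\le c_6\,D\,(\log (3D))^{n^2(n+1)^2}.\tag{5}$$

Inequalities (4) and (5) give a computable bound $\Delta\le\Delta_0$. Put $R_0=c_1\Delta_0$. Then $\|m_1\|\le R_0$, so the test does not stop.

(ii) By (G1), choose $Q$ defining $Z$ near $z$. Choose $J$ such that $\mathcal E_J$ is the intersection above. By Lemma 2, $\mathcal E_J$ is covered by the set $\{\operatorname{rank}A<d\}$ and the closed sets
$$\Bigl\{A:\ \operatorname{rank}\begin{pmatrix}A\\B\end{pmatrix}<d+\dim B-d(B)\Bigr\},$$
where $B$ ranges over the nonzero proper rational subspaces. By (G2), finitely many $B$ suffice. With $d_B=d(B)$ they satisfy (a). Each $Ba$ is independent, so they satisfy (b) by induction. The final check succeeds because $M(a)=0$. □

## 4 Excluding Relations When the Exponentials Are Algebraic

The height test needs a known subspace of $M_{\mathbb R}(a)$. At a regular point with $e^a$ algebraic, the derivative of $\eta$ supplies one.

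**Lemma 5** *There is a test, with input a regular point $a$, that stops if $a$ is independent, and does not stop if*
$$z=e^a\text{ is algebraic and }M(a)\ne0.\tag{6}$$

Proof: Let $\Phi$ be the Jacobian matrix of $\eta$ at 0, let $N$ be its row space, and let $d=\operatorname{rank}\Phi$. These are definable. Under (6), Lemma 1 shows that $\eta$ is constant on $L(a)$. Hence $L(a)\subseteq\ker\Phi$, that is,
$$N\subseteq M_{\mathbb R}(a).\tag{7}$$

The test has three steps.

*Step 1.* Search for a rational subspace $B\ne0$ and an integer $d_B\ge0$ such that the height test stops on $(Ba,N\cap B)$ with some output $H$, the rank test stops on $(Ba,d_B,H)$, and one of the following holds:

- (I) $\dim(N\cap B)>d_B$;
- (II) $B=\mathbb R^n$, with the standard basis, and $d_B=d$.

In case (I), stop.

*Step 2.* Stop if the following statement is false:
$$d\ge1,\qquad a\in\ker\Phi,\qquad\eta\text{ is constant on }\ker\Phi.\tag{8}$$

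*Step 3.* For $\Psi\in\mathbb Z[Y,T]$, the usual height inequalities give a computable $H_\Psi$ with the following property. If $z$ is algebraic with $h(z_j)\le H$ for all $j$, and $\Psi(z,T)$ is not the zero polynomial, then its roots have height at most $H_\Psi$.

Search for an entry $\theta$ of the reduced row echelon form of $\Phi$ and a polynomial $\Psi$ such that $\Psi(z,T)\not\equiv0$, $\Psi(z,\theta)=0$, and $\theta$ differs from the finitely many rationals of height at most $H_\Psi$. Stop when they are found.

Assume (6), and suppose that the search in Step 1 succeeds. By (7) and Lemmas 3 and 4,
$$\dim(N\cap B)\le\dim(M_{\mathbb R}(a)\cap B)\le d_B.$$
So we are in case (II), and $N=M_{\mathbb R}(a)$. Then $\ker\Phi=L(a)$, and (8) is true. Moreover $N$ is rational, so every entry $\theta$ is rational. If it is a root of a nonzero $\Psi(z,T)$, its height is at most $H_\Psi$. Thus the test does not stop.

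Now assume that $a$ is independent. By Lemma 1, $\pi$ parametrizes the locus of $p$ near $p$. So (G1) gives $d=\operatorname{trdeg}\mathbb Q(z)$.

If some rational subspace satisfies $\dim(N\cap B)>d(B)$, let $B$ be a minimal one. Otherwise let $B=\mathbb R^n$. In both cases $\dim(N\cap B)\ge d(B)$, while $\dim(N\cap B')\le d(B')$ for every rational $B'\subsetneq B$. By Lemma 2, $N\cap B$ isolates $Ba$. The height test therefore stops, and the rank test stops with $d_B=d(B)$. So the search in Step 1 succeeds.

It remains to consider the case where Step 3 is reached, so that (8) holds. Then $\pi(u)=(a+u,z)$ for $u\in\ker\Phi$. Since $a\in\ker\Phi$, this subspace lies in the algebraic set $\{X:P(X,z)=0\}$. Near $a$ that set equals $\{a+u:\eta(u)=a\}$, which has dimension at most $n-d$. Hence $\ker\Phi$ is one of its irreducible components, and is defined over the algebraic closure of $\mathbb Q(z)$.

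Every entry $\theta$ is therefore algebraic over $\mathbb Q(z)$. Some entry is irrational, since otherwise the independent point $a$ would lie in a proper rational subspace. So Step 3 stops. □

## 5 Computing the Relations in the General Case

By Lemma 1, a relation gives rise to a proper invariant subspace. The next lemma describes the invariant subspaces at an independent point, in a form that can be verified by (K1).

**Lemma 6** *Let $a$ be regular and independent, let $V$ be the locus of $p$, and let $\Lambda_1$ be the linear span of $\{X:(X,Y)\in V\}$. There is a finite list of nonzero rational subspaces $B$, each with $Ba$ regular, such that every invariant subspace $\Lambda\subseteq\mathbb C^n$ either contains $\Lambda_1$ or satisfies, for some listed $B$,*
$$B\eta\text{ is constant on }\Lambda\qquad\text{and}\qquad\Lambda^\perp\cap B\ne0.\tag{9}$$

Proof: By Lemma 1, $V$ has dimension $n$ and is parametrized by $\pi$ near $p$. Let $\Lambda$ be an invariant subspace of dimension $k$ that does not contain $\Lambda_1$. Let $B$ be spanned by the integer vectors $m$ for which $m\cdot\eta$ is constant on $\Lambda$. Put $b=\dim B$ and $s=\dim(\Lambda^\perp\cap B)$.

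Regard $\eta$, $X=u+\eta$ and $Y=e^\eta$ as germs on $\Lambda$, and let $r'$ be the generic rank of $\eta$ there. By (K3), the field $\mathbb C(\eta,Y)$ has transcendence degree at least $n-b+r'$ over $\mathbb C$. Some $k-r'$ coordinates of $u=X-\eta$ have differentials that are independent modulo those of $\eta$. They are algebraically independent over this field. Hence
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(\eta,X,Y)\ge n-b+k.$$
By invariance, $\eta-a$ takes its values in $\Lambda\cap B^\perp$, which has dimension $k-b+s$. It follows that
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(X,Y)\ge n-s.$$

So the Zariski closure $U$ of the germ $\pi(\Lambda)$ is an irreducible subvariety of $V$ of dimension at least $n-s$. On $U$ we have $X\in\Lambda$ and $Y^B=e^{Ba}$. If $s=0$, then $U=V$ and $\Lambda\supseteq\Lambda_1$, contrary to our assumption. Thus (9) holds.

We show that $Ba$ is regular. Suppose that $\pi(u)\in U$ and $\nu\in\Lambda^\perp\cap B$. Then $\nu\cdot X=0$ and $\nu\cdot\eta(u)=\nu\cdot a=0$, so $\nu\cdot u=0$. Near $p$, the variety $U$ is therefore contained in the manifold $\pi\bigl((\Lambda^\perp\cap B)^\perp\bigr)$. That manifold has dimension $n-s$, so the two germs coincide.

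In particular $\pi(B^\perp)\subseteq U$. Hence the map $\rho(X,Y)=(BX,Y^B)$ is constant on $\pi(B^\perp)$, and its rank on $V$ at $p$ is at most $b$. By (G1), the locus $V'$ of $\rho(p)=(Ba,e^{Ba})$ has dimension at most $b$.

Let $\sigma(X',Y')=X'-\log Y'$. We have $\rho(\pi(u))\in V'$ and $\sigma(\rho(\pi(u)))=Bu$. So $\dim V'=b$, and the differential of $\sigma$ is injective on the tangent space of $V'$ at $\rho(p)$. By (G1), $V'$ is defined near this point by $b$ integer polynomials $P'$ with independent gradients. Since $\sigma$ vanishes on the graph of $\exp$, no nonzero tangent vector of that graph is tangent to $V'$. This says that $t\mapsto P'(t,e^t)$ has a nonsingular Jacobian at $Ba$.

Finally, $\Lambda$ is invariant exactly when each homogeneous Taylor term of $\eta$ maps $\Lambda$ into itself. So the invariant subspaces of a given dimension form a Zariski closed subset of the Grassmannian. The condition $\Lambda\supseteq\Lambda_1$ and, for fixed $B$, condition (9) are closed as well. By (G2), finitely many $B$ suffice. □

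**Theorem 1** *Assume (SC). There is an algorithm that, given definable real numbers $\alpha_1,\dots,\alpha_r$, computes a basis of $\{m\in\mathbb Q^r:m\cdot\alpha=0\}$ and the transcendence degree of $\mathbb Q(\alpha_1,\dots,\alpha_r)$.*

Proof: We first give a test that stops on a regular point $a$ if and only if $a$ is independent. It searches for:

(a) finitely many real algebraic vectors $v_1,\dots,v_q$ such that no nonzero rational vector is orthogonal to all of them;

(b) a finite list of nonzero rational subspaces $B$, with equations showing that each $Ba$ is regular, such that the test of Lemma 5 stops on each $Ba$.

It stops when these data also satisfy:

(c) every real invariant subspace either contains $v_1,\dots,v_q$ or satisfies (9) for some listed $B$.

Condition (a) is decided by linear algebra in a number field. Condition (c) is a sentence, since subspaces can be represented by matrices.

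Suppose that the test stops and $M(a)\ne0$. The subspace $L(a)$ is invariant by Lemma 1, and by (a) it does not contain all the $v_j$. So it satisfies (9) for a listed $B$. By Lemma 1, the first part of (9) makes $e^{Ba}$ algebraic. The second part gives $M(Ba)\ne0$. By Lemma 5, this contradicts (b).

Suppose that $a$ is independent. The variety $V$ is defined over $\overline{\mathbb Q}$, and it is stable under complex conjugation because $p$ is real. So $\Lambda_1$ has a basis of real algebraic vectors. This basis satisfies (a), because $a\in\Lambda_1$. The list of Lemma 6 satisfies (c), and it satisfies (b) by Lemma 5. Hence the test stops.

We now describe the algorithm. Using (K1) and (K2), find by enumeration a regular point $a\in\mathbb R^n$ whose first $r$ coordinates are $\alpha$. Run the test, and at the same time search for a nonzero $m\in M(a)$. Exactly one of the two procedures stops.

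If a relation $m$ is found, write $a=Ca'$, where the columns of $C$ form a basis of $m^\perp\cap\mathbb Z^n$. The map $t\mapsto P(Ct,e^{Ct})$ has rank $n-1$ at $a'$. Choose $n-1$ of its components with independent gradients, and multiply them by monomials in $e^t$ to clear negative exponents. This shows that $a'$ is regular, and we repeat the procedure with $a'$.

After at most $n$ reductions, either $\alpha=0$, or $\alpha=C^*a^*$ for a known integer matrix $C^*$ and an independent regular point $a^*$. In the second case, $m\cdot\alpha=0$ if and only if $m^TC^*=0$. By Lemma 1 and (G1), the transcendence degree of $\mathbb Q(\alpha)$ is the rank of $C^*(I+\Phi^*)$, where $\Phi^*$ is the Jacobian at 0 of the germ $\eta$ of $a^*$. □

In particular, applying the theorem to $(\alpha_1,1)$ decides whether $\alpha_1$ is rational.

## 6 Application to Convex Mixed Integer Nonlinear Programs

We now branch on hyperplanes, as in [13, 11]. Theorem 1 supplies the information that, in the polynomial case, comes from computing in number fields.

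Call a convex set $K\subseteq\mathbb R^n$ *wide* if it has nonempty interior and $c\cdot x$ is unbounded on $K$ for every nonzero $c\in\mathbb Z^n$. We use Khinchine's flatness theorem (see [10]): there is a constant $\kappa_n$ such that, for every convex body in $\mathbb R^n$ without integer points, some nonzero $c\in\mathbb Z^n$ satisfies $\max c\cdot x-\min c\cdot x\le\kappa_n$ on the body.

**Lemma 7** *Every wide convex set contains an integer point. Given a definable convex set $K\subseteq\mathbb R^n$ with $n\ge1$, one can decide whether it is wide. If it is not, one can compute finitely many rational hyperplanes that cover $K\cap\mathbb Z^n$.*

Proof: Suppose that $K$ has nonempty interior and no integer point. Exhaust its interior by an increasing sequence of convex bodies that contain a fixed ball of radius $\varepsilon$. Each body has a flat direction $c$ with $\|c\|\le\kappa_n/(2\varepsilon)$. One such $c$ occurs infinitely often, and $c\cdot x$ is then bounded on $K$. So $K$ is not wide.

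For a definable linear subspace $U$, we can compute a basis of its rational points. Indeed, $U$ is the kernel of a definable matrix, and we apply Theorem 1 to each row and intersect the results.

If $K$ has empty interior, apply this to the span $U$ of $K\times\{1\}$, which is a proper subspace of $\mathbb R^{n+1}$. We obtain a nonzero integer vector $(c,-\gamma)$ orthogonal to all rational points of $U$. Every integer point of $K$ satisfies $c\cdot x=\gamma$. If $c=0$, there is no such point.

If $K$ has nonempty interior, apply it to
$$U=\{c\in\mathbb R^n: c\cdot x\text{ is bounded on }K\}.$$
The set $K$ is wide exactly when $U$ has no nonzero rational point. Otherwise take a nonzero integer $c\in U$, and use (K1) to find an integer bound $R$ for $|c\cdot x|$ on $K$. The hyperplanes $c\cdot x=\gamma$, for integers $|\gamma|\le R$, cover $K\cap\mathbb Z^n$. □

**Theorem 2** *Assume (SC). There is an algorithm that, given an MINLP with definable data and convex region $S$, decides whether it is feasible and, if so, returns a feasible solution with $y$ definable. If $f$ is convex on $S$, the algorithm also returns the infimum of a feasible problem, which is $-\infty$ or a definable number. It decides whether this infimum is attained, and returns an optimal solution when there is one.*

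Proof: We use induction on $n_1$. For $n_1=0$, everything follows from (K1) and (K2).

The integer points of a rational hyperplane, if there are any, form a computable set $x^0+C\mathbb Z^{n_1-1}$. Substituting $x=x^0+Cx'$ gives a problem of the same kind with one integer variable fewer. So we can solve MINLP on any rational hyperplane.

*Feasibility.* Apply Lemma 7 to the projection $K$ of $S$ onto the $x$-space. If $K$ is not wide, solve the problem on each of the hyperplanes obtained. If $K$ is wide, it contains an integer point. We find one by enumeration and complete it with a definable $y$ by (K2).

*Optimal value.* Suppose that the problem is feasible and $f$ is convex. Put
$$K_t=\{x:\ (x,y)\in S\text{ and }f(x,y)<t\text{ for some }y\}.$$
Let $t_0$ be an integer larger than the value of a feasible solution, and apply Lemma 7 to $K_{t_0}$. If this set is not wide, the infimum is the least of the infima on the hyperplanes obtained.

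If $K_{t_0}$ is wide, we claim that the infimum equals the infimum $v_0$ of the continuous relaxation, which is $-\infty$ or definable. Let $v_0<t'<t$ and choose $x'\in K_{t'}$. By convexity,
$$(1-\varepsilon)x'+\varepsilon K_{t_0}\subseteq K_t$$
for small $\varepsilon>0$. So $K_t$ is wide and contains an integer point. This holds for every $t>v_0$, which proves the claim.

*Attainment.* If the infimum $v$ is finite, add the constraint $f(x,y)\le v$. The region remains convex and definable, and we apply the feasibility algorithm to it. □

The computation of relations cannot be avoided. For definable $\alpha$, the sets $\{x:\alpha\cdot x=0,\ x_j\ge1\}$ are convex and definable, so any algorithm for the feasibility problem also decides linear dependence over $\mathbb Q$.

Some restriction on the functions is also necessary. The following unconditional example is a direct consequence of a theorem of Matiyasevich.

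**Example 2** Let $\mathcal A\subseteq\mathbb N$ be recursively enumerable and undecidable. By [16], there is an integer polynomial $E$ in $t$, the $x_j$ and the $2^{x_j}$ with the following property. The equation $E=0$ has exactly one solution $x\in\mathbb N^n$ if $t\in\mathcal A$, and none otherwise. For $t\in\mathbb N$, consider the constraints
$$3\le y\le4,\qquad\sin y=0,\qquad x\ge0,\qquad\sin(yx_j)=0\ \ (j=1,\dots,n),\qquad E=0.$$
They force $y=\pi$ and $x\in\mathbb N^n$. The region therefore has at most one point and is convex. The problem is feasible exactly when $t\in\mathcal A$. So no algorithm decides feasibility over convex regions once the sine function is allowed on unbounded arguments. □

Trigonometric functions with bounded arguments, such as the one in Example 4 of [7], are covered by neither Theorem 2 nor Example 2.
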